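# Rank Amplification and Regret Lower Bounds for Generalized Low-Rank Matrix Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ matrix of rank $r$ has about $dr$ parameters, and the best published regret lower bound for low-rank matrix bandits is the corresponding $\Omega(dr\sqrt T)$. We show that this rate is unattainable at every rank $r\le d^{1-\varepsilon}$. On a suitable fixed and known action set, with a polynomial horizon, every policy suffers regret $d^{5/4}r^{3/4}\sqrt T$, up to factors $r^{o(1)}$ and $\mathrm{polylog}(T)$. For bilinear bandits, where any user may be paired with any item, the bound is $d^{5/4}r^{1/4}\sqrt T$. Both bounds are within $(d/r)^{1/4}$ of the known upper bounds. Up to the same factors, they determine the minimax regret with $K$ actions: it is $d\sqrt{T\log K}$, the rate without any rank assumption, for all $d^2\le K\le\exp(\sqrt{dr^3})$, and for all $d^2\le K\le\exp(\sqrt{dr})$ in the bilinear case. The main tool packs $r^{2-o(1)}$ independent rank-one problems into one matrix of rank $r$. The general bound extends to generalized linear rewards and persists in the presence of graph information.

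## 1. Introduction

In a bandit problem, a decision-maker repeatedly selects an action and observes only its reward. In recommendation and advertising, this reward depends on interactions between user and item features, so actions and the unknown parameter are naturally matrices. A few latent factors often explain the interactions, which makes the parameter low rank. Wang et al. (2025) add a similarity graph on the actions and ask how much the two structures together reduce regret.

Even the value of low rank alone is not understood. For arbitrary action sets, Lu et al. (2021) proved an upper bound $\tilde{\mathcal O}(\sqrt{d^3rT})$ and a lower bound $\Omega(dr\sqrt T)$. The lower bound is the cost of a linear bandit whose relevant subspace is already known. Guarantees of about this size are available under favorable geometry (Lattimore and Hao 2021, Huang et al. 2021, Kang et al. 2022). This leaves open whether finding the subspace must ever add a polynomial factor to the cost of counting parameters.

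We prove that it must, at every rank that is polynomially smaller than the dimension. The table lists coefficients of $\sqrt T$, without subpolynomial factors.

| Actions | Previous lower bound | This paper | Known upper bound |
|---|---|---|---|
| Arbitrary matrices | $dr$ | $d^{5/4}r^{3/4}$ | $d^{3/2}r^{1/2}$ |
| User–item pairs | $d$ | $d^{5/4}r^{1/4}$ | $d^{3/2}$ |

Our contributions are as follows.

1. **A rank amplification method.** A block-diagonal matrix of rank $r$ holds $r$ independent rank-one problems. We show that a rank-$r$ matrix of essentially the same size holds $r^{2-o(1)}$ of them. Consequently, a Bayesian lower bound $d^{\alpha}\sqrt T$ at rank one yields a lower bound $d^{\alpha}r^{2-\alpha-o(1)}\sqrt T$ at rank $r$, for any $\alpha$.

2. **Lower bounds for every rank.** For actions of rank at most $s\le r$, we prove the bound $d^{5/4}r^{1/4}s^{1/2}\sqrt T$. For $s=1$ it holds on a product of a user set and an item set. On the logarithmic scale, this halves the gap between the published bounds for arbitrary matrices.

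3. **The minimax regret for finite action sets.** Low rank gives no polynomial worst-case improvement over an unstructured linear bandit while $\log K\le s\sqrt{dr}$ and $K\ge d^2$.

For larger action sets, a gap of $(d/r)^{1/4}$ remains, and we do not close it.

### 1.1. Related Literature

#### 1.1.1. Low-Rank Matrix Bandits

Jun et al. (2019) introduced bilinear bandits, obtained regret $\tilde{\mathcal O}(d^{3/2}\sqrt{rT})$ under spectral conditions, and asked whether this is tight. Jang et al. (2021) obtained $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ for that model. Lu et al. (2021) allowed arbitrary matrix actions and generalized linear rewards. The guarantees of Kang et al. (2022) and Jang et al. (2024) depend on the smallest nonzero singular value and on an exploration design. Our instances are ill conditioned, so they do not contradict these guarantees.

Lattimore and Hao (2021) and Huang et al. (2021) showed that, on Euclidean balls, a learner can turn a weak estimate into stronger measurements and beat $d^{3/2}\sqrt T$. This is why lower bounds for adaptive learners are delicate. Rajaraman et al. (2024) study the same initial phase in ridge bandits, including finite action sets. Recent work treats unknown links with randomly drawn actions (Liu et al. 2026) and multiple objectives (Xue et al. 2026).

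Our packing uses the sphere idea of Behrend (1946), in the style of the induced matchings of Ruzsa and Szemerédi (1978) and Alon et al. (2013). Related combinatorics extracts independent products in fast matrix multiplication (Coppersmith and Winograd 1990). Our comparison of reward laws is a soft-covering argument in the sense of Wyner (1975) and Han and Verdú (1993). Here it must hold for a learner who knows the codebook and queries adaptively.

#### 1.1.2. Bandits with Graph Information

Laplacian regularization has been used to share information across users (Cesa-Bianchi et al. 2013, Yang et al. 2020) and across items (Kocák et al. 2020). Wang et al. (2025) combine it with a nuclear norm penalty and state a bound with a multiplicative graph factor. Our results limit what such a factor can achieve in the worst case when the smoothness level is fixed and the horizon is long.

### 1.2. Notations and Preliminaries

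We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the Kronecker product is $\otimes$, and total variation distance is $\mathrm{TV}$. Logarithms are natural. Put
$$\ell=\log T,\qquad \Lambda=e^{\sqrt{\log r}}\log T .$$
We write $A\gtrapprox B$ if $A\ge B/\Lambda^C$ for a universal constant $C$. We write $A\approx B$ if this holds in both directions.

We use the following standard facts.

* **(F1)** If $u\sim\mathcal N(0,I_m)$, then $\mathbb P(\|u\|^2\notin[m/2,2m])\le2e^{-m/16}$.
* **(F2)** Let $(Z_t)$ be a martingale started at zero. Suppose its increments are conditionally Gaussian, with predictable variances whose sum is at most $v$. Then $\mathbb P(\max_t|Z_t|\ge x)\le2e^{-x^2/(2v)}$.
* **(F3)** For a class of sets of VC dimension $D$, the expected largest difference between probabilities and their frequencies in $M$ independent samples is $\mathcal O(\sqrt{D/M})$. Positivity sets of a $D$-dimensional space of functions have VC dimension at most $D$ (see Vershynin 2018, Section 8.3).
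* **(F4)** Consider $d^2\ge4$ arms with standard Gaussian noise. One uniformly random arm has mean $\Delta=d/(4\sqrt T)$, and the others have mean zero. Every policy has expected regret at least $\Delta T/2$ (the argument of Auer et al. 2002; see Lattimore and Szepesvári 2020, Chapter 15).
* **(F5)** For $K$ actions in $\mathbb R^{d^2}$ with bounded means and $T\ge d^8$, phased elimination has expected regret $\mathcal O(d\sqrt{T\log(KT)})$ (Lattimore and Szepesvári 2020, Chapter 22).

### 1.3. Organization of This Paper

Section 2 defines the problem, and Section 3 constructs the instances. Section 4 states the results, and Section 5 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

The decision-maker knows a finite action set $\mathcal X\subset\mathbb R^{d\times d}$. In round $t\in[T]$ it selects $X_t\in\mathcal X$, possibly at random, and observes
$$y_t=\langle X_t,\Theta^*\rangle+\epsilon_t ,$$
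where the $\epsilon_t$ are independent standard Gaussians. Other reward families are treated in Section 4.5. The cumulative regret is
$$R_T=\sum_{t=1}^T\Big(\max_{X\in\mathcal X}\langle X,\Theta^*\rangle-\langle X_t,\Theta^*\rangle\Big).$$
We require $\|X\|_F\le1$ for all actions, $\|\Theta^*\|_F\le1$, and $\operatorname{rank}\Theta^*\le r$. The minimax regret is
$$\mathfrak R_T(d,r,s,K)=\sup_{\mathcal X}\ \inf_{\text{policies}}\ \sup_{\Theta^*}\ \mathbb E R_T ,$$
where $\mathcal X$ ranges over sets of at most $K$ matrices of rank at most $s$. The bilinear minimax regret $\mathfrak R_T^{\rm bi}(d,r,K)$ restricts the first supremum to product sets
$$\mathcal X=\{pq^\top:p\in\mathcal P,\ q\in\mathcal Q\}.$$

For a prior on $\Theta^*$, the *Bayes regret* is the infimum of $\mathbb ER_T$ over policies. It is a lower bound on the minimax regret. Lower bounds for $d_1\times d_2$ matrices follow by padding, with $d=\min\{d_1,d_2\}$.

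## 3. Method

The construction has two stages. We first embed a square array of independent small rank-one matrices, called *cells*, in one low-rank matrix. We then choose actions that make good cells hard to distinguish from bad ones.

### 3.1. Packing Independent Cells into a Low-Rank Matrix

A rank-$r$ matrix built from $m\times m$ blocks, with side about $rm$, has about $r^2m$ parameters. This count leaves room for $r^2$ rank-one cells. The difficulty is that each rank-one summand of the large matrix also creates unwanted cross terms. The next lemma places all of these terms where no action reads them.

**Lemma 1 (Packing).** *For every integer $r\ge1$ there are integers $N$ and $V$ with*
$$\frac{r}{16e^{4\sqrt{\log r}}}\le N\le\min\{r,V\},\qquad V\le4e^{\sqrt{\log r}}r, \tag{1}$$
*such that the following holds for every $m\ge1$. There are linear isometric embeddings $P_z,Q_z:(\mathbb R^m)^N\to\mathbb R^{Vm}$, for $z\in[N]$. Every array of vectors $(u_{zc},v_{zc})_{z,c\in[N]}$ in $\mathbb R^m$ determines a $Vm\times Vm$ matrix $\Psi$ such that*
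$$\operatorname{rank}\Psi\le r,\qquad\|\Psi\|_F\le\frac12\sum_{z,c}\big(\|u_{zc}\|^2+\|v_{zc}\|^2\big),$$
*and, for all $z$ and all $\mathbf a,\mathbf b\in(\mathbb R^m)^N$,*
$$(P_z\mathbf a)^\top\Psi\,(Q_z\mathbf b)=\sum_{c=1}^N\langle a_c,u_{zc}\rangle\langle b_c,v_{zc}\rangle. \tag{2}$$
*Moreover, each cell $u_{zc}v_{zc}^\top$ is an $m\times m$ block of $\Psi$. These blocks have distinct positions that do not depend on the array.*

Thus one rank-one action reads an entire row of $N$ cells, with no interference from the other rows.

### 3.2. Codebook-Based Action Sets

A *codebook* is a list $(u_i,v_i)_{i\le M}$ of pairs in $\mathbb R^m$, with $M=\lceil e^h\rceil$. It defines unit vectors $a_i=u_i/\|u_i\|$ and $b_i=v_i/\|v_i\|$. The learner probes a cell $(u,v)$ by choosing a pair $(i,j)$, which has value $\langle a_i,u\rangle\langle b_j,v\rangle$.

A cell is *fresh* if $u$ and $v$ are independent $\mathcal N(0,I_m)$ vectors. It is *planted* if $(u,v)$ is a uniformly random codebook entry. A planted cell has a probe of value about $m$, whereas all probes of a fresh cell typically have value $\mathcal O(h)$.

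Algorithm 1 divides the rows into $s$ groups and plants one row in each group. The constant $C_1$ is fixed in Theorem 2.

> **Algorithm 1. Construction of a hard instance**
>
> **Input:** $d,r,s,m,h,T$ and a codebook.
>
> 1. Take $N,V,P_z,Q_z$ from Lemma 1. Choose $s$ disjoint groups of $S=\lfloor N/s\rfloor$ rows. Set the cells of all other rows to zero.
> 2. Set $n=\min\{T,\lceil8T/S\rceil\}$, $\ \eta=\sqrt{h/(C_1\ell^2n)}$ and $\Delta=sNm\eta$.
> 3. In each group, independently, choose a uniformly random row and plant all its cells. Make all remaining cells of the group fresh. Draw the cells independently, and condition all their vectors to have squared norm at most $2m$.
> 4. Set $\Theta^*=sN\eta\,\Psi$.
> 5. Let $\mathcal X$ consist of all matrices
> $$X=\frac1{sN}\sum_{g=1}^s(P_{z_g}\mathbf a_g)(Q_{z_g}\mathbf b_g)^\top,$$
> where $z_g$ is a row of group $g$, $\mathbf a_g\in\{a_i\}^N$ and $\mathbf b_g\in\{b_j\}^N$.
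> 6. Pad all matrices with zeros to size $d\times d$.

By (2), the mean reward is $\eta$ times the sum of the $sN$ probed values.

## 4. Theory

We first show that regret adds over the packed cells. We then analyze a single cell, and combine the two arguments into the overall bound.

### 4.1. Assumptions

**Assumption 1 (Horizon and ranks).** $d\ge2$, $1\le s\le r\le d$, and $T\ge d^{30}$.

**Assumption 2 (Cell parameters).** $C_1\ell^2\le h\le\sqrt m$ and $m\le d$.

We have not optimized the exponent $30$. Assumption 2 concerns only the construction, and the final theorem does not require it.

### 4.2. Deriving Regret Amplification from the Packing

**Theorem 1 (Rank Amplification).** *Fix a finite set of $m\times m$ actions in the unit Frobenius ball. Suppose that a prior on matrices of rank at most one and Frobenius norm at most $B$ has Bayes regret at least $\rho$. Let $N,V$ be as in Lemma 1. Then there are a finite set of $Vm\times Vm$ actions in the unit Frobenius ball, and a prior on matrices of rank at most $r$ and Frobenius norm at most $N^3B$, whose Bayes regret is at least $N^2\rho$.*

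Take $m=\lfloor d/V\rfloor$. A rank-one bound $m^\alpha\sqrt T$ becomes $d^\alpha r^{2-\alpha-o(1)}\sqrt T$, provided that $N^3B\le1$. For $\alpha=1$ this is the parameter-counting rate $dr\sqrt T$. For $\alpha=3/2$ it is the upper bound $\sqrt{d^3rT}$. Any exponent strictly between the two propagates to all ranks.

### 4.3. Analyzing the Indistinguishability of a Planted Cell

In the *single-cell experiment*, a policy chooses $(i_t,j_t)$ for $n$ rounds and observes
$$y_t=\eta\langle a_{i_t},u\rangle\langle b_{j_t},v\rangle+\epsilon_t .$$
The transcript consists of its random seed and its observations.

**Theorem 2 (Planted and Fresh Cells).** *There is a universal constant $C_1$ with the following property. Under Assumptions 1 and 2, there is a codebook whose vectors all have squared norm in $[m/2,2m]$, such that for all $n\le T$, all $\eta$ with $n\eta^2\le h/(C_1\ell^2)$, and all policies,*
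$$\mathrm{TV}(\mathbb P_{\rm fresh},\mathbb P_{\rm planted})\le T^{-2}.$$

The condition $h\le\sqrt m$ has a simple interpretation. After gaining $h$ nats of information, the posterior mean of $u$ has norm about $\sqrt h$. A codebook with $e^h$ entries typically offers correlation about $\sqrt{h/m}$ with a given direction. The resulting signal is $h/\sqrt m\le1$, which is no larger than that of a blind probe. Adaptive refinement therefore never gets started.

### 4.4. Deriving Overall Regret Bound

**Theorem 3 (Regret of the Constructed Instance).** *Suppose Assumptions 1 and 2 hold, $s\le N$ and $Vm\le d$. Run Algorithm 1 with the codebook of Theorem 2. The actions have rank at most $s$ and norm at most one, and $\log|\mathcal X|\le3sNh$. Moreover,*
$$\frac{Nm}{\ell}\sqrt{\frac{sNh}{18C_1T}}\le\Delta\le\frac{d^2}{\sqrt T},\qquad \max_{X}|\langle X,\Theta^*\rangle|\le2\Delta,\qquad\|\Theta^*\|_F\le\frac{2d^4}{\sqrt T}. \tag{3}$$

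*(a) The Bayes regret is at least $\Delta T/5$.*

*(b) If $s=1$ and $Vm+2\le d$, there is a bilinear instance with $\log|\mathcal X|\le3Nh$, parameter rank at most $r+2$, and Bayes regret at least $\Delta T/8$. If $N=1$, the instance in (a) is already bilinear.*

**Theorem 4 (Overall Regret).** *Under Assumption 1, for every $K\ge d^2$,*
$$\mathfrak R_T(d,r,s,K)\ \gtrapprox\ d\sqrt{T\min\{\log K,\ s\sqrt{dr}\}}, \tag{4}$$
$$\mathfrak R^{\rm bi}_T(d,r,K)\ \gtrapprox\ d\sqrt{T\min\{\log K,\ \sqrt{dr}\}}. \tag{5}$$

For large $K$, taking $s=r$ in (4) gives $d^{5/4}r^{3/4}\sqrt T$, and (5) gives $d^{5/4}r^{1/4}\sqrt T$. The first exceeds $dr\sqrt T$ by $(d/r)^{1/4}$. In the complementary range of $K$, the bounds match (F5).

**Corollary 1 (Minimax Regret for Finite Action Sets).** *Under Assumption 1,*
$$\mathfrak R_T(d,r,s,K)\approx d\sqrt{T\log K}\qquad\text{for all }d^2\le K\le\exp\big(s\sqrt{dr}\big).$$
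*The same rate holds for $\mathfrak R^{\rm bi}_T(d,r,K)$ for all $d^2\le K\le\exp(\sqrt{dr})$.*

### 4.5. Generalized Linear Rewards and Graph Information

Now let the reward have density proportional to $\exp((yx-b(x))/\phi)$ with respect to a fixed base measure, where $x=\langle X,\Theta^*\rangle$. Assume that the family is defined on an open interval containing $[-1,1]$. Assume also that its mean $\mu=b'$ satisfies $0<c_\mu\le\mu'\le k_\mu$ on $[-1,1]$. Regret is measured using $\mu(\langle X,\Theta^*\rangle)$. Logistic and Poisson rewards are examples.

As in Wang et al. (2025), graph information is a known distance $\mathrm d$ on the actions, with the promise
$$|\mu(\langle X,\Theta^*\rangle)-\mu(\langle X',\Theta^*\rangle)|\le\mathrm d(X,X').$$

**Corollary 2 (General Links and Graphs).** *There are $c>0$ and $T_0$, depending only on the reward family, with the following property. Under Assumption 1, for $T\ge T_0$ and $K\ge d^2$, the bound (4) holds for this family with its right side multiplied by $c$. On the action set that witnesses it, the bound remains true when the learner is given any graph whose distances between distinct actions are at least $4k_\mu d^2/\sqrt T$.*

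## 5. Conclusion

Counting parameters underestimates the worst-case cost of learning a low-rank reward by a polynomial factor, unless the rank is nearly full. The reason is that rank $r$ accommodates about $r^2$ independent search problems. The same packing forces polynomial growth in the rank for bilinear bandits, and it determines the minimax regret for finite action sets over a wide range of sizes.

The remaining gap for larger action sets is tied to rank one. By Theorem 1, a stronger rank-one construction would improve the lower bound for matrix actions at every rank. For bilinear bandits, we conjecture that $d^{5/4}r^{1/4}\sqrt T$ is the correct rate.

---

# Supplemental Material

## A. Proof of Lemma 1

Set
$$\kappa=\big\lceil\sqrt{\log(2r)}\big\rceil,\qquad L=\lfloor r^{1/\kappa}\rfloor,\qquad N=\Big\lceil\frac{L^\kappa}{\kappa L^2}\Big\rceil,\qquad V=(2L-1)^\kappa .$$
We have $\kappa\le\sqrt{\log r}+2$ and $r^{1/\kappa}/2\le L\le r^{1/\kappa}\le e^{\sqrt{\log r}}$. Hence
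$$r4^{-\kappa}e^{-2\sqrt{\log r}}\le N\le L^\kappa\le\min\{r,V\},\qquad V\le2^\kappa r,$$
which implies (1).

On the grid $[L]^\kappa$, squared norms and inner products take at most $\kappa L^2$ values. By pigeonhole, there is a set $Z$ of $N$ grid points with a common norm. For each $z\in Z$ there is also a set $W_z$ of $N$ grid points on which $\langle z,\cdot\rangle$ is constant. We index rows by $z\in Z$, and the cells of row $z$ by $w\in W_z$.

Sums of two grid points take $V$ values, and so do differences. We index the block rows of $\Psi$ by sums and its block columns by differences. Define
$$P_z\mathbf a=\sum_{w\in W_z}e_{z+w}\otimes a_w,\qquad Q_z\mathbf b=\sum_{w\in W_z}e_{z-w}\otimes b_w .$$
These maps are isometric. For $w\in[L]^\kappa$, put
$$U_w=\sum_{z:\,w\in W_z}e_{z+w}\otimes u_{zw},\qquad U'_w=\sum_{z:\,w\in W_z}e_{z-w}\otimes v_{zw},\qquad\Psi=\sum_wU_w(U'_w)^\top .$$
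The rank of $\Psi$ is at most $L^\kappa\le r$. The norm bound follows from $\|U_w\|\|U'_w\|\le(\|U_w\|^2+\|U'_w\|^2)/2$.

Fix $z\in Z$ and $w_1,w_2\in W_z$. The summand $U_w(U'_w)^\top$ contributes to block $(z+w_1,z-w_2)$ only if there are $z_1,z_2\in Z$ with
$$z+w_1=z_1+w,\qquad z-w_2=z_2-w .$$
Add these equations and take the inner product with $z$. Since $\langle z,w_1\rangle=\langle z,w_2\rangle$, we get
$$2\|z\|^2=\langle z,z_1\rangle+\langle z,z_2\rangle .$$
All three points have the same norm, so Cauchy–Schwarz forces $z_1=z_2=z$. Then $w_1=w=w_2$.

The block $(z+w_1,z-w_2)$ is therefore zero if $w_1\ne w_2$, and equals $u_{zw_1}v_{zw_1}^\top$ otherwise. This proves (2). The positions $(z+w,z-w)$ are distinct because they determine $(z,w)$. ∎

## B. Proof of Theorem 1

We begin with the usual direct-sum observation.

**Lemma B.1.** *Consider finitely many bandit problems with independent priors. Form a combined problem whose action chooses one action in each component. Its reward is the sum of the component means plus one standard Gaussian. Then its Bayes regret is at least the sum of the component Bayes regrets.*

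*Proof.* The action set is a product, so the regret is the sum of the component regrets. Fix a combined policy and one component. A learner for this component can sample all the other parameters itself, add their mean rewards to its observations, and run the combined policy. Thus the expected regret in that component is at least its Bayes regret. ∎

*Proof of Theorem 1.* Draw $N^2$ independent parameters from the given prior. Factor each as $u_{zc}v_{zc}^\top$ with $\|u_{zc}\|=\|v_{zc}\|$, and set $\Theta^*=N\Psi$. Lemma 1 gives rank at most $r$ and $\|\Theta^*\|_F\le N^3B$.

A new action places one original action, divided by $N$, in each of the $N^2$ cell positions. It is zero elsewhere. Its Frobenius norm is at most one, and its mean reward is the sum of the $N^2$ original means. Lemma B.1 completes the proof. ∎

## C. Proof of Theorem 2

The proof has three steps.

* Step 1 selects the codebook.
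* Step 2 shows that no policy finds a large probe value in a fresh cell. This bounds the likelihood ratio.
* Step 3 replaces the Gaussian prior by the codebook, uniformly over transcripts.

Throughout, $\ell\ge20$ and $m\le T$, and $C_1$ is sufficiently large.

### C.1. Selecting the Codebook

Let $\gamma$ be the standard Gaussian law on $\mathbb R^{2m}$, and let $\gamma_M$ be the uniform law on the codebook.

**Lemma C.1.** *There is a codebook with the following properties.*

1. *All its vectors have squared norm in $[m/2,2m]$.*
2. *For every symmetric $\Gamma$ with $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le h$, at most $m^3$ indices satisfy $a_i^\top\Gamma a_i>32/h$. The same holds for the $b_i$.*
3. *For every polynomial $F$ of degree at most four on $\mathbb R^{2m}$,*
$$|\gamma(F>0)-\gamma_M(F>0)|\le e^{-h/4}T^{-3}.$$

*Proof.* Draw the $M$ entries independently from $\gamma$. By (F1) and $h\le\sqrt m$, property 1 fails with probability at most $4Me^{-m/16}\le1/10$.

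For property 2, first fix $\Gamma$. We have
$$\mathbb Ee^{u^\top\Gamma u/4}=\det(I-\Gamma/2)^{-1/2}\le e^{h/2},$$
so $\mathbb P(u^\top\Gamma u\ge14h)\le e^{-3h}$. The probability that this inequality holds for at least $m^3$ of the $u_i$ is at most $(Me^{-3h})^{m^3}\le e^{-hm^3}$.

The admissible matrices $\Gamma$ have a $1/m$-net in Frobenius norm, consisting of admissible matrices, of size at most $(3m^{3/2})^{m^2}$. A union bound handles this net, for both the $u_i$ and the $v_i$, with failure probability at most $1/10$. Under property 1, passing to the nearest net point changes $u_i^\top\Gamma u_i$ by at most $2$. Thus all but $m^3$ indices satisfy
$$a_i^\top\Gamma a_i\le\frac{14h+2}{m/2}\le\frac{32h}m\le\frac{32}h .$$

The sets in property 3 have VC dimension at most $(2m+1)^4$. By (F3) and Markov's inequality, their largest deviation is $\mathcal O(m^2e^{-h/2})$ with probability at least $9/10$. This is at most $e^{-h/4}T^{-3}$ because $h\ge C_1\ell^2$. The three properties therefore hold together with positive probability. ∎

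### C.2. Bounding the Probed Values

Fix such a codebook and put $B=11\sqrt\ell$.

**Lemma C.2.** *In a fresh cell, every policy satisfies*
$$\mathbb P\Big(\max_{t\le n}\max\{|\langle a_{i_t},u\rangle|,\ |\langle b_{j_t},v\rangle|\}>B\Big)\le2T^{-3}.$$

*Proof.* Run the policy in an auxiliary experiment with observations
$$\tilde y_t=\eta\beta_t\langle a_{i_t},u\rangle+\epsilon_t,\qquad\beta_t=\langle b_{j_t},v\rangle\,\mathbb 1\{|\langle b_{j_t},v\rangle|\le B\}.$$
Let $\mathcal F_t$ be generated by $v$, the policy's seed, and the first $t$ observations. Given $v$, this is a linear Gaussian model. The posterior of $u$ is $\mathcal N(\bar u_t,I-\Gamma_t)$, where
$$\Gamma_t=I-\Big(I+\eta^2\sum_{t'\le t}\beta_{t'}^2a_{i_{t'}}a_{i_{t'}}^\top\Big)^{-1}.$$
The matrices $\Gamma_t$ are predictable and nondecreasing. They satisfy $0\preceq\Gamma_t\preceq I$ and $\operatorname{tr}\Gamma_t\le n\eta^2B^2\le h$. Given $\mathcal F_{t-1}$, the increment $\bar u_t-\bar u_{t-1}$ has law $\mathcal N(0,\Gamma_t-\Gamma_{t-1})$.

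For each index $i$, let $\tau_i$ be the first $t\le n$ with $a_i^\top\Gamma_ta_i>32/h$, and let $\tau_i=\infty$ if there is none. The event $\{\tau_i=t\}$ belongs to $\mathcal F_{t-1}$. Split the martingale $\langle a_i,\bar u_t\rangle$ into its increments before $\tau_i$ and its increments from $\tau_i$ onward.

The first part has total variance at most $32/h$. By (F2), the probability that its absolute value ever exceeds $12$, for some $i$, is at most
$$2Me^{-9h/4}\le4e^{-5h/4}.$$

The second part has total variance at most one. Apply (F2) conditionally on $\mathcal F_{t-1}$, on the event $\{\tau_i=t\}$, and sum over $i$ and $t$. The probability that its absolute value ever exceeds $4\sqrt\ell$, for some $i$, is at most
$$2T^{-8}\,\mathbb E\,\#\{i:\tau_i\le n\}\le2T^{-8}m^3 .$$
The last inequality is property 2 applied to $\Gamma_n$.

Finally, given $\mathcal F_{t-1}$, the variable $\langle a_{i_t},u-\bar u_{t-1}\rangle$ is centered Gaussian with variance at most one. Its absolute value exceeds $4\sqrt\ell$ in some round with probability at most $2T^{-7}$.

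Since $12+8\sqrt\ell\le B$, these estimates give
$$\mathbb P\Big(\max_{t\le n}|\langle a_{i_t},u\rangle|>B\Big)\le T^{-3}$$
in the auxiliary experiment. Exchanging the roles of $u$ and $v$ gives a second auxiliary experiment, with the same bound for $\langle b_{j_t},v\rangle$.

Couple both auxiliary experiments to the true one by using the same $u$, $v$, seed and noise. Let $\tau$ be the first round of the true experiment in which either inner product exceeds $B$ in absolute value. Before $\tau$, all three experiments have the same observations. Hence they also choose the same probe in round $\tau$. If $\tau\le n$, one of the two auxiliary bad events occurs. ∎

### C.3. Comparing the Two Priors

Let $\mathbb P_\emptyset$ be the transcript law when all observations are pure noise. Write $f_t=\eta\langle a_{i_t},u\rangle\langle b_{j_t},v\rangle$. The likelihood ratio $\mathcal L(u,v)$ with respect to $\mathbb P_\emptyset$ satisfies
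$$\log\mathcal L(u,v)=\sum_{t\le n}\big(f_ty_t-f_t^2/2\big).$$
For each fixed transcript, this is a polynomial of degree at most four in $(u,v)$.

Under the joint law of a fresh cell and its transcript, the variable $\exp(\sum_tf_t\epsilon_t-\frac12\sum_tf_t^2)$ has mean one. By Markov's inequality and Lemma C.2, with probability at least $1-3T^{-3}$,
$$\log\mathcal L(u,v)=\sum_tf_t\epsilon_t+\frac12\sum_tf_t^2\le\sum_tf_t^2+3\ell\le n\eta^2B^4+3\ell\le\frac h4 .$$
Put $\bar{\mathcal L}=\min\{\mathcal L,e^{h/4}\}$. A change of measure gives
$$\mathbb E_\emptyset\int(\mathcal L-\bar{\mathcal L})\,d\gamma\le\mathbb E_\emptyset\int\mathcal L\,\mathbb 1\{\mathcal L>e^{h/4}\}\,d\gamma\le3T^{-3}.$$
For every transcript, property 3 gives
$$\int\bar{\mathcal L}\,d(\gamma-\gamma_M)=\int_0^{e^{h/4}}\big[\gamma(\mathcal L>x)-\gamma_M(\mathcal L>x)\big]\,dx\le T^{-3}.$$
This holds for all transcripts at once, so it allows the policy to depend on the codebook. Since $\mathcal L\ge\bar{\mathcal L}$, we conclude that
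$$\mathrm{TV}(\mathbb P_{\rm fresh},\mathbb P_{\rm planted})=\mathbb E_\emptyset\Big(\int\mathcal L\,d\gamma-\int\mathcal L\,d\gamma_M\Big)_+\le4T^{-3}\le T^{-2}.\qquad∎$$

## D. Proof of Theorem 3

### D.1. Sizes and Norms

Each summand in an action has rank one and Frobenius norm $N$. Hence actions have rank at most $s$ and norm at most one. Also,
$$\log|\mathcal X|\le s(\log S+2N\log M)\le3sNh .$$

Every probe value has magnitude at most $2m$, so every mean reward has magnitude at most $2\Delta$. Lemma 1 gives $\|\Theta^*\|_F\le2N^2\Delta$.

We have $N/(2s)\le S\le N/s$ and $T/S\le n\le9T/S$. Therefore
$$\frac{Nm}{\ell}\sqrt{\frac{sNh}{18C_1T}}\le\Delta\le Nm\sqrt{\frac{sNh}{T}} .$$
Since $Nm\le d$ and $sNh\le N^2\sqrt m\le d^2$, this proves (3). In particular, $\|\Theta^*\|_F\le1$.

### D.2. Proof of Part (a)

By Lemma B.1, it suffices to prove that one group has Bayes regret at least $\Delta_0T/5$, where $\Delta_0=Nm\eta$. Fix a policy for one group. For now, omit the conditioning on norms in step 3 of Algorithm 1.

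Let $\mathbb P_0$ be the law when every cell is fresh, and let $\mathbb P_z$ be the law when row $z$ is planted. Define
$$E_z=\Big\{\text{row }z\text{ is played at most }n\text{ times, and }\sum_{t\le T}y_t\le\Delta_0T/8\Big\}.$$

Since $\eta\sqrt T\ge1$ and $m$ is large, under every one of these laws
$$\mathbb P\Big(\Big|\sum_t\epsilon_t\Big|>\Delta_0T/16\Big)\le0.01 . \tag{6}$$

Under $\mathbb P_0$, consider the inner products of the cell vectors with the corresponding unit vectors $a_i$ and $b_j$. With probability at least $1-4N^2Me^{-2h}\ge0.99$, all have magnitude at most $2\sqrt h$. Every mean reward is then at most $4Nh\eta\le\Delta_0/16$.

At most $S/8$ rows can be played more than $n$ times. Combining this with (6) gives
$$\frac1S\sum_z\mathbb P_0(E_z)\ge1-\frac18-0.02 .$$

Now fix $z$, and change the $N$ cells of this row from fresh to planted, one at a time. The event $E_z$ is determined by the run stopped just before an $(n+1)$-st play of row $z$.

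This stopped run is a policy for the single-cell experiment in the cell being changed. Indeed, it can sample all other cells itself, simulate the plays of other rows, and add the other cells' means to its observations. If it uses fewer than $n$ probes, it adds dummy probes. Theorem 2 therefore gives
$$|\mathbb P_z(E_z)-\mathbb P_0(E_z)|\le NT^{-2}\le0.01 .$$

Under $\mathbb P_z$, probing each cell of row $z$ with its own codebook entry has mean reward at least $\Delta_0/2$. On $E_z$, outside the event in (6), the sum of the chosen means is at most $3\Delta_0T/16$. Hence $R_T\ge\Delta_0T/4$ with probability at least $0.83$, averaged over $z$.

By (F1), the norm condition fails with probability at most $4N^2e^{-m/16}\le0.01$. This failure probability is the same for every $z$. After conditioning, the regret is still at least $\Delta_0T/4$ with probability at least $0.82$. The Bayes regret is thus at least $\Delta_0T/5$. ∎

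### D.3. Proof of Part (b)

If $s=N=1$, the action set is already a product. Suppose $s=1$ and $N\ge2$. A product set also permits different rows on the user and item sides. We make such choices expensive.

Let $\varphi_1,\dots,\varphi_N$ be equally spaced unit vectors in $\mathbb R^2$. For $z\ne z'$,
$$\langle\varphi_z,\varphi_{z'}\rangle\le1-8/N^2 .$$
Use the unpadded $\Theta^*$, and define
$$\mathcal P=\Big\{\tfrac1{\sqrt2}\big(\varphi_z,P_z\mathbf a/\sqrt N\big)\Big\},\qquad\mathcal Q=\Big\{\tfrac1{\sqrt2}\big(\varphi_{z'},Q_{z'}\mathbf b/\sqrt N\big)\Big\},\qquad\Theta'=\operatorname{diag}\big(\tfrac12I_2,\,2\Theta^*\big).$$
Here $z,z'$ range over rows, and $\mathbf a,\mathbf b$ range over the same sets as in Algorithm 1. All users and items have unit norm. Also $\|\Theta'\|_F\le1$, $\operatorname{rank}\Theta'\le r+2$, and $\log(|\mathcal P||\mathcal Q|)\le3Nh$.

The mean reward is
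$$\tfrac14\langle\varphi_z,\varphi_{z'}\rangle+\tfrac1N(P_z\mathbf a)^\top\Theta^*(Q_{z'}\mathbf b).$$
The second term has magnitude at most $\omega=2d^4/\sqrt T$. When $z=z'$, it equals the mean reward in part (a).

Call a play with $z\ne z'$ *mismatched*. The optimal mean is at least $1/4$, so a mismatched play costs at least
$$2/N^2-\omega\ge1/N^2\ge4\Delta .$$
In particular, an optimal action has $z=z'$, and such plays have the same regret in the two problems.

Take a bilinear policy with prior-averaged regret $R$. We may assume $R\le\Delta T$. Its expected number of mismatched plays is then at most $N^2\Delta T$.

We use it to build a policy for part (a). A play with $z=z'$ is forwarded, and $1/4$ is added to the observation. On a mismatched play, we take an arbitrary action and ignore its reward. We return $\frac14\langle\varphi_z,\varphi_{z'}\rangle$ plus an independent standard Gaussian.

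Compare the true and simulated joint laws of the parameter and the bilinear transcript. They differ only on mismatched plays. The chain rule gives
$$\mathrm{KL}(\mathbb P_{\rm true}\|\mathbb P_{\rm sim})\le\tfrac12\omega^2N^2\Delta T\le2d^{12}/\sqrt T .$$
By Pinsker's inequality, their total variation distance is at most $d^6T^{-1/4}\le d^{-3/2}\le1/64$. The last step uses $d\ge m\ge C_1^2$.

Let $R'$ be the bilinear regret of the proposed actions. Pathwise, the constructed policy has regret at most $\min\{R',4\Delta T\}$. Part (a) now implies
$$\frac{\Delta T}5\le\mathbb E_{\rm sim}\min\{R',4\Delta T\}\le R+\frac{4\Delta T}{64}.$$
Hence $R\ge\Delta T/8$. ∎

## E. Proof of Theorem 4

Let $H=\min\{\log K,s\sqrt{dr}\}$, with $s=1$ for (5). Choose $G=\Lambda^{C_2}$, where the universal constant $C_2$ is large enough that
$$G\ge\max\{C_1\ell^2,\ 16e^{4\sqrt{\log r}}\}.$$

**Case 1: $H<G^8$.** Use the actions $e_ie_j^\top$ and the parameter $\Delta e_ie_j^\top$ with $(i,j)$ uniform, where $\Delta=d/(4\sqrt T)$. This is a bilinear instance of rank one with $d^2\le K$ actions. By (F4), its Bayes regret is at least $d\sqrt T/8\gtrapprox d\sqrt{HT}$.

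**Case 2: $H\ge G^8$.** Since $H\le d^2$, we have $d\ge G^4$. Set
$$r_0=\Big\lfloor\min\Big\{\max\{1,r-2\},\ \frac d{G^4},\ \frac H{G^2}\Big\}\Big\rfloor\ge1 .$$
Take $N,V$ from Lemma 1 with rank $r_0$, so that $r_0/G\le N\le r_0$ and $V\le Gr_0$. Set
$$m=\Big\lfloor\frac{d-2}V\Big\rfloor,\qquad s_0=\Big\lfloor\min\Big\{s,\ N,\ \frac H{G^2N}\Big\}\Big\rfloor\ge1,\qquad h=\min\Big\{\sqrt m,\ \frac H{3s_0N}\Big\}.$$
Then $m\ge d/(2Gr_0)\ge G^2$ and $h\ge G$. Theorem 3 therefore applies with parameters $(r_0,s_0)$. The number of actions is at most $e^{3s_0Nh}\le K$.

The rank requirement in the bilinear case also holds. If $r\ge3$, then $r_0+2\le r$. If $r\le2$, then $r_0=N=1$, and no rank is added.

We have $Nm\ge d/(2G^2)$. It remains to show that
$$s_0Nh\ge H/G^{10}. \tag{7}$$
This is immediate if $h=H/(3s_0N)$. It also holds if the minimum defining $r_0$ or $s_0$ is attained at its last entry, because then $s_0N\ge H/(2G^3)$.

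In the remaining case, $h=\sqrt m$, $r_0\ge r/(2G^4)$ and $s_0\ge s/(2G^5)$. Thus
$$s_0Nh\ge\frac s{2G^5}\cdot\frac{r_0}G\sqrt{\frac d{2Gr_0}}\ge\frac{s\sqrt{dr}}{4G^{17/2}}\ge\frac H{G^{10}} .$$

Substituting (7) into (3) gives $\Delta T\gtrapprox d\sqrt{HT}$. Parts (a) and (b) of Theorem 3 now prove (4) and (5). ∎

Corollary 1 follows from Theorem 4 and (F5).

## F. Proof of Corollary 2

The instances used for (4) have three properties, for some $\Delta\le d^2/\sqrt T$:

* all linear means lie in $[-2\Delta,2\Delta]$;
* the Gaussian Bayes regret is at least $\Delta T/5$;
* $\Delta T$ satisfies the claimed lower bound.

We simulate generalized linear rewards from Gaussian ones. Constants in this section depend only on the reward family.

Let $\nu_x$ be the reward law with natural parameter $x$, and put $\psi(y)=(y-\mu(0))/\phi$. Under $\nu_0$, the variable $\psi$ is centered and has exponential tails. For $|x|\le1/4$, Taylor expansion gives
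$$\Big\|\frac{d\nu_x}{d\nu_0}-1-x\psi\Big\|_{L^2(\nu_0)}=\mathcal O(x^2).$$
Take $\lambda=C_3\log T\ge1$, with $C_3$ sufficiently large. Clip $\psi$ at $\pm\lambda/2$ and recenter it. The result $\bar\psi$ is centered and satisfies
$$|\bar\psi|\le\lambda,\qquad\|\psi-\bar\psi\|_{L^2(\nu_0)}\le1/T .$$

Given a Gaussian observation $x+\epsilon$, let $\sigma$ be its sign. Output a reward with density $1+\sigma\bar\psi/\lambda$ relative to $\nu_0$. Since $\mathbb E\sigma=\sqrt{2/\pi}\,x+\mathcal O(|x|^3)$, the output law $\tilde\nu_x$ has density
$$1+(\mathbb E\sigma)\bar\psi/\lambda\ge1/2\qquad\text{for }|x|\le1/4 .$$
With $\theta=\sqrt{2/\pi}/\lambda$, it follows that
$$\mathrm{KL}(\nu_{\theta x}\|\tilde\nu_x)\le\chi^2(\nu_{\theta x}\|\tilde\nu_x)=\mathcal O(x^4+T^{-2}).$$

Run any generalized linear policy on these simulated rewards. By the chain rule, the divergence between a true run with parameter $\theta\Theta^*$ and the simulated run is $\mathcal O(d^8/T)$. For $T\ge\max\{d^{30},T_0\}$, their total variation distance is therefore at most $1/64$.

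The simulated run is a policy for the Gaussian instance, so its expected linear regret is at least $\Delta T/5$. Linear regret is always at most $4\Delta T$. In the true run, the expected linear regret measured with $\Theta^*$ is thus at least $\Delta T/8$. The generalized linear regret is at least $c_\mu\theta\Delta T/8$. The factor $1/\log T$ in $\theta$ is absorbed by $\Lambda$.

Finally, any two mean rewards in this instance differ by at most $4k_\mu\Delta\le4k_\mu d^2/\sqrt T$. Every graph allowed by the statement therefore satisfies the smoothness promise for every parameter in the prior. The graph is fixed in advance, so a policy that uses it is among the policies already covered. ∎
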